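# A three-operator splitting algorithm with exactly optimal error for uniformly monotone null-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Moudafi's splitting algorithm for a solvable inclusion $0\in(A+B+C)x$, in which the maximal monotone operator $A$ is accessed only through $A^{-1}$. Under a summability condition on the stepsizes, we prove that primal strong convergence and dual weak convergence persist when $A$ is uniformly, rather than strongly, monotone. We then find, for every convex modulus of $A$, the exact minimax primal error after $N$ evaluations of $A^{-1}$ in an infinite-dimensional Hilbert space. An average of resolvent values computed by the algorithm attains it, and no deterministic or randomized method has a smaller worst-case error. If $A$ is $\tau$-strongly monotone and the starting point is within distance $R$ of a dual solution, the value is $R/(\tau\sqrt{2N})$.

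**Key Words and Phrases:** Splitting algorithms, uniform monotonicity, duality, oracle complexity, convex minimization.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 65K10, 90C25, 90C60.

## 1. Introduction and preliminaries

Let $H$ and $K$ be real Hilbert spaces. We write $J_\gamma^M=(I+\gamma M)^{-1}$ for the resolvent of a maximal monotone operator $M$, and $N_V$ for the normal cone operator of a closed subspace $V$.

By a *modulus* we mean a convex function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Such a function is continuous and increasing, and $\psi(s)/s$ is nondecreasing. An operator $A$ *has modulus* $\psi$ if
$$\langle x-x',a-a'\rangle\ge\psi(\|x-x'\|^2)\qquad\text{for all }(x,a),(x',a')\in\operatorname{gph}A .$$
The case $\psi(s)=\tau s$ is $\tau$-strong monotonicity, that is, $\tau$-cocoercivity of $A^{-1}$. By Fact 1 below, every uniformly monotone maximal monotone operator has a modulus.

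Moudafi [14] considered the problem
$$\text{find }x^*\in H\text{ such that }0\in(A+B+C)x^*, \tag{1.1}$$
where $A,B,C$ are maximal monotone and $A^{-1}$ is $\tau$-cocoercive. We treat it as a case of
$$0\in Ax^*+L^*D(Lx^*), \tag{1.2}$$
where $A$ is maximal monotone with modulus $\psi$, $D$ is maximal monotone on $K$, and $L:H\to K$ is linear with $\|L\|^2\le m$, $m>0$. Problem (1.1) corresponds to $K=H\times H$, $Lx=(x,x)$, $D=B\times C$ and $m=2$. The dual problem, in the sense of [1], is
$$0\in Mu^*,\qquad Mu:=D^{-1}u-LA^{-1}(-L^*u), \tag{1.3}$$
and $Z$ denotes its solution set. Given $u_0\in K$ and stepsizes $\gamma_k>0$, the algorithm is
$$v_k=A^{-1}(-L^*u_k),\qquad u_{k+1}=J_{\gamma_k}^{D^{-1}}(u_k+\gamma_kLv_k). \tag{1.4}$$
For (1.1), this is the iteration of [14] with $u_k=(\xi_k,\eta_k)$ and $\alpha_k=1/\gamma_k$. We also use the points
$$z_k=v_k-\frac1{m\gamma_k}L^*(u_{k+1}-u_k). \tag{1.5}$$
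For (1.1), $z_k$ is the midpoint of $J^B_{\alpha_k}(\alpha_k\xi_k+v_k)$ and $J^C_{\alpha_k}(\alpha_k\eta_k+v_k)$, two vectors which the iteration already computes.

Theorem 2.2 of [14] states that $v_k\to x^*$ strongly and that $(u_k)$ converges weakly to a point of $Z$. Its stepsize range is printed as $\alpha_k<1/\tau$, but its proof needs $\alpha_k>1/\tau$. Indeed, for $A=\tau I$ and $B=C=N_{\{0\}}$ one has $v_{k+1}=(1-2\gamma_k/\tau)v_k$. We always refer to the corrected statement.

Iteration (1.4) is the forward-backward method for (1.3), and its convergence for strongly monotone $A$ goes back to Tseng [18]; see also [8]. Without cocoercivity, there are ergodic results [17], results for minimization problems with Hölder gradients [6], and methods with a second forward step and a line search [19].

Concerning rates, the estimate in [14, Proposition 2.1] yields at best the error $\sqrt2R/(\tau\sqrt N)$ for the mean of $v_0,\dots,v_{N-1}$, where $R=\operatorname{dist}(u_0,Z)$. The fast forward-backward method of [5] has a dual residual $o(1/N)$, which gives a primal error $o(N^{-1/2})$ on each fixed problem. A primal error $O(1/N)$ is known in two other situations: for convex minimization [3], and when the resolvents of $A$ are available [4, 10]. Exact complexity results for fixed-point residuals, and rates for uniformly monotone operators accessed through their resolvents, are in [16]. We know of no earlier lower bound for the primal error when $A$ is accessed through $A^{-1}$.

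We improve the theorem of [14] in two ways. First, we extend its convergence statements to every uniformly monotone $A$, for suitable stepsizes (Theorem 2.2). Second, and mainly, we determine the best primal error that any method can guarantee for (1.1), in infinite dimension, with $N$ evaluations of $A^{-1}$. It is $E_N$, where
$$\boxed{\,E_N^2=\max_{s\ge0}\Big\{s-\frac{N\psi(s)^2}{mR^2}\Big\}\,} \tag{1.6}$$
and $m=2$. The mean of the points $z_k$ attains it for an explicit constant stepsize (Theorem 2.3), and the matching lower bound is Theorem 2.4. In particular, the accelerated rate $O(1/N)$ is impossible in the setting of [14].

We shall use four facts.

**Fact 1.** *Let $A$ be maximal monotone and uniformly monotone, that is, $\langle x-x',a-a'\rangle\ge\phi(\|x-x'\|)$ on its graph for some nondecreasing $\phi$ that is positive on $(0,\infty)$. Then $A^{-1}$ is single-valued, defined on $H$ and uniformly continuous, and $A$ has a modulus.*

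The assertions on $A^{-1}$ are [13, Theorem 4.5]. For the last one we adapt the subdivision argument of [13, Proposition 4.1]. We may assume $\phi\le1$. Take $(x,a),(x',a')\in\operatorname{gph}A$ and $t,\lambda>0$, and suppose that $n=\lfloor\|x-x'\|/t\rfloor\ge1$. Put $h=x'-x+\lambda(a'-a)$. The path $x(\theta)=J_\lambda^A(x+\lambda a+\theta h)$ joins $x$ to $x'$ continuously. Hence there are $0=\theta_0<\dots<\theta_n=1$ with $\|x(\theta_j)-x(\theta_{j-1})\|\ge t$, and uniform monotonicity gives
$$(\theta_j-\theta_{j-1})\langle x(\theta_j)-x(\theta_{j-1}),h\rangle\ge\lambda\phi(t).$$
Dividing by $\theta_j-\theta_{j-1}$ and summing, we get $\langle x'-x,h\rangle\ge\lambda n^2\phi(t)$. Letting $\lambda\to\infty$ yields
$$\langle x'-x,a'-a\rangle\ge n^2\phi(t)\ge\tfrac13\phi(t)\big(\|x-x'\|^2/t^2-1\big)_+ .$$
This also holds for $n=0$. So $\psi(s)=\frac13\sum_{j\ge1}2^{-j}\phi(1/j)(j^2s-1)_+$ is a modulus of $A$.

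**Fact 2.** The operator $M$ is maximal monotone, being the sum of $D^{-1}$ and a continuous monotone map defined on $K$. Thus $Z$ is closed. Problem (1.2) is solvable if and only if $Z\ne\emptyset$. Its solution $x^*$ is then unique, and $u^*\in Z$ if and only if $x^*=A^{-1}(-L^*u^*)$ and $Lx^*\in D^{-1}u^*$.

**Fact 3** (Brézis–Lions [7]). If $w_{k+1}=J^M_{\gamma_k}w_k$, then $\|w_{k+1}-w_k\|/\gamma_k$ is nonincreasing. If moreover $Z\neq\emptyset$ and $\sum\gamma_k^2=\infty$, then $(w_k)$ converges weakly to a point of $Z$.

**Fact 4** (Debrunner–Flor [11]; see [2, Section 21.2]). A monotone operator with nonempty graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.

## 2. Main convergence results

The lack of cocoercivity is measured by
$$\rho(\gamma)=\sup_{s\ge0}\Big\{s-\frac{2\psi(s)}{m\gamma}\Big\}\in[0,+\infty].$$
An additive slack of this kind is used for Hölder gradients in [12]. Since $\psi(s)/s$ is nondecreasing, $\rho(\gamma)\le\varepsilon$ whenever $m\gamma\le2\psi(\varepsilon)/\varepsilon$. Hence $\rho(\gamma)\to0$ as $\gamma\to0$.

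**Proposition 2.1.** *Let $u^*\in Z$, and set $\Gamma_k=\|u_k-u^*\|^2$, $d_k=u_{k+1}-u_k$ and $s_k=\|v_k-x^*\|^2$. For arbitrary positive stepsizes,*
$$\Gamma_{k+1}+\|d_k\|^2+2\gamma_k\psi(s_k)\le\Gamma_k+2\gamma_k\langle L^*d_k,v_k-x^*\rangle, \tag{2.1}$$
$$\Gamma_{k+1}+m\gamma_k^2\|z_k-x^*\|^2\le\Gamma_k+m\gamma_k^2\rho(\gamma_k). \tag{2.2}$$

*Proof.* We have $Lv_k-d_k/\gamma_k\in D^{-1}u_{k+1}$ and $Lx^*\in D^{-1}u^*$. The monotonicity of $D^{-1}$ and the modulus of $A$ give
$$\begin{aligned}\langle d_k,u_{k+1}-u^*\rangle&\le\gamma_k\langle v_k-x^*,L^*(u_k-u^*)+L^*d_k\rangle\\&\le-\gamma_k\psi(s_k)+\gamma_k\langle L^*d_k,v_k-x^*\rangle .\end{aligned}$$
Twice the left side is $\Gamma_{k+1}-\Gamma_k+\|d_k\|^2$, which proves (2.1). Next, (1.5) and $\|L^*\|^2\le m$ give
$$m\gamma_k^2\|z_k-x^*\|^2\le m\gamma_k^2s_k-2\gamma_k\langle L^*d_k,v_k-x^*\rangle+\|d_k\|^2 .$$
Add this to (2.1) and use $m\gamma_k^2s_k-2\gamma_k\psi(s_k)\le m\gamma_k^2\rho(\gamma_k)$ to obtain (2.2). ∎

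**Theorem 2.2.** *Assume that (1.2) is solvable, that $\sum\gamma_k=\infty$, and that*
$$\sum_{k\ge k_0}\gamma_k^2\rho(\kappa\gamma_k)<\infty\qquad\text{for some }\kappa>1\text{ and some }k_0. \tag{2.3}$$
*Then $\|u_k-u^*\|$ converges for each $u^*\in Z$, $\sum\|u_{k+1}-u_k\|^2<\infty$, and $v_k\to x^*$ strongly. If also $\sum\gamma_k^2=\infty$, then $(u_k)$ converges weakly to a point of $Z$.*

*Proof.* For $k\ge k_0$ put $\varepsilon_k=m\gamma_k^2\rho(\kappa\gamma_k)$. Then $\sum\varepsilon_k<\infty$ and
$$m\gamma_k^2s\le\varepsilon_k+2\gamma_k\psi(s)/\kappa\qquad(s\ge0). \tag{2.4}$$
The last term of (2.1) is at most $\|d_k\|^2/\kappa+\kappa m\gamma_k^2s_k$. Therefore
$$\Gamma_{k+1}+(1-1/\kappa)\|d_k\|^2\le\Gamma_k+\kappa\varepsilon_k,$$
which proves the first two assertions.

We now compare $(u_k)$ with proximal sequences, in the spirit of the almost-orbit technique used for cocoercive operators in [9]. Fix $n\ge k_0$, and for $k\ge n$ set
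$$w_n=u_n,\quad w_{k+1}=J^M_{\gamma_k}w_k,\quad b_k=w_{k+1}-w_k,\quad y_k=A^{-1}(-L^*w_k).$$
Then $Ly_{k+1}-b_k/\gamma_k\in D^{-1}w_{k+1}$. With $s=\|v_k-y_{k+1}\|^2$, we obtain
$$\begin{aligned}\|u_{k+1}-w_{k+1}\|^2-\|u_k-w_k\|^2&\le2\langle d_k-b_k,u_{k+1}-w_{k+1}\rangle\\&\le2\gamma_k\langle v_k-y_{k+1},L^*(u_k-w_{k+1})+L^*d_k\rangle\\&\le-2\gamma_k\psi(s)+m\gamma_k^2s+\|d_k\|^2\\&\le\varepsilon_k+\|d_k\|^2,\end{aligned}$$
where the last step uses (2.4). Hence
$$\sup_{k\ge n}\|u_k-w_k\|\le\omega_n:=\Big(\sum_{k\ge n}(\varepsilon_k+\|d_k\|^2)\Big)^{1/2},\qquad\omega_n\to0. \tag{2.5}$$

We claim that $t_k:=\|y_k-x^*\|\to0$. The monotonicity of $D^{-1}$ and the modulus of $A$ give
$$\|w_{k+1}-u^*\|^2+2\gamma_k\psi(t_{k+1}^2)\le\|w_k-u^*\|^2 .$$
So $\sum\gamma_k\psi(t_{k+1}^2)<\infty$ and $\liminf t_k=0$. By Fact 3, $\|b_k\|\le\Lambda\gamma_k$ for some $\Lambda>0$.

Suppose that $t_j\ge2\varepsilon>0$ for infinitely many $j$. For such a large $j$, let $l<j$ be the last index with $t_l<\varepsilon$; it tends to infinity with $j$. The uniform continuity of $A^{-1}$ gives $\|w_j-w_l\|\ge\beta$, with $\beta>0$ independent of $j$. Consequently
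$$\sum_{k=l}^{j-1}\gamma_k\psi(t_{k+1}^2)\ge\psi(\varepsilon^2)\beta/\Lambda ,$$
which contradicts the convergence of the series. The claim follows. Together with (2.5) and the uniform continuity of $A^{-1}$, it gives $v_k\to x^*$ on letting $n\to\infty$.

Finally, let $\sum\gamma_k^2=\infty$. By Fact 3, each comparison sequence converges weakly to a point of $Z$. By (2.5), every weak cluster point of $(u_k)$ is within $\omega_n$ of $Z$ for every $n$, so it belongs to $Z$. Opial's lemma completes the proof. ∎

For $\psi(s)=\tau s$, condition (2.3) says $\limsup\gamma_k<2\tau/m$, and (2.2) gives Fejér monotonicity when all $\gamma_k\le2\tau/m$. This recovers the theorem of [14].

For $\psi(s)=\tau s^{q/2}$ with $q>2$, condition (2.3) says $\sum\gamma_k^{2+2/(q-2)}<\infty$. So $\gamma_k=(k+1)^{-1/2}$ gives all the conclusions for every $q\ge2$ and $\tau>0$. For an arbitrary modulus, choose $g_j\in(0,1]$ with $\rho(2g_j)\le2^{-j}$, and use the stepsize $g_j$ exactly $\lceil g_j^{-2}\rceil$ times. All the hypotheses on the stepsizes then hold.

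We turn to the error after $N$ steps. Fix $N\ge1$ and $R>0$, and put $\delta=R\sqrt{m/N}$. The function $s-\psi(s)^2/\delta^2$ in (1.6) is strictly concave, positive for small $s>0$, and tends to $-\infty$. It therefore has a unique maximizer $\bar s>0$. Set
$$c=\psi(\bar s)/\delta,\qquad\sigma=c/\delta,\qquad\text{so that}\quad\bar s=E_N^2+c^2 .$$
The concave function $s-2\sigma\psi(s)$ has the same one-sided derivatives at $\bar s$ as $s-\psi(s)^2/\delta^2$. Hence it is also maximal at $\bar s$, and
$$\max_{s\ge0}\{s-2\sigma\psi(s)\}=E_N^2-c^2,\qquad c\le E_N. \tag{2.6}$$
The inequality follows from the equality by taking $s=0$.

**Theorem 2.3.** *Assume that $Z\ne\emptyset$ and $\operatorname{dist}(u_0,Z)\le R$. Run (1.4) with the constant stepsize $\bar\gamma=R^2/(N\psi(\bar s))$. Then*
$$\Big\|\frac1N\sum_{k=0}^{N-1}z_k-x^*\Big\|\le E_N .$$

*Proof.* We have $\bar\gamma=1/(m\sigma)$, so $\rho(\bar\gamma)=E_N^2-c^2$ by (2.6). Summing (2.2), with $u^*$ the point of $Z$ nearest to $u_0$, we get
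$$\frac1N\sum_{k=0}^{N-1}\|z_k-x^*\|^2\le\frac{R^2}{mN\bar\gamma^2}+\rho(\bar\gamma)=c^2+(E_N^2-c^2).$$
The convexity of the squared norm gives the result. ∎

For $\psi(s)=\tau s^{q/2}$ with $q\ge2$, formula (1.6) reads
$$E_N=\sqrt{1-\frac1q}\,\Big(\frac{mR^2}{q\tau^2N}\Big)^{\frac1{2(q-1)}}. \tag{2.7}$$
In the setting of [14], where $q=m=2$, this is $E_N=R/(\tau\sqrt{2N})$, and $\bar\gamma=\tau$ depends on neither $N$ nor $R$. This stepsize is the endpoint $\alpha_k=1/\tau$ excluded in [14], at which $(v_k)$ itself can fail to converge.

An *$N$-call method* chooses points $y^1,\dots,y^N\in H$ one after the other, receives $A^{-1}y^k$ after each choice, and returns $\hat x\in H$. Each choice, and the output, is a measurable function of the earlier answers and of a random seed. The method may use $L,D,\psi,R$ without restriction. In particular, it may evaluate any resolvents of $D$ as often as it likes.

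**Theorem 2.4.** *Let $H$ be separable and let $L^*L=mI$. Let $W\subset H$ be a closed subspace such that $W$ and $W^\perp$ are infinite-dimensional. Let $D=N_V$, where $V\subset K$ is a closed subspace with $L(W)\subset V$ and $L(W^\perp)\subset V^\perp$. For (1.1), one may take $B=C=N_W$.*

*For every modulus $\psi$, every $R>0$, every $N$-call method and every $\theta\in(0,1)$, there is a maximal monotone operator $A$ with modulus $\psi$ such that $Z\neq\emptyset$, $\operatorname{dist}(0,Z)\le R$, and*
$$\mathbb P\big(\|\hat x-x^*\|\ge(1-\theta)E_N\big)\ge1-\theta .$$

Thus $E_N$ is exactly the minimax error, also in expectation. The proof reveals one direction per call, as in [15], and handles randomization by near-orthogonality, as in [20]. Its specific feature is a hard operator whose domain has diameter at most $\sqrt{\bar s}$, a scale on which strong monotonicity implies the prescribed modulus.

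*Proof.* Write $E=E_N$, $r=(1-\theta/2)E$ and $\tau=\psi(\bar s)/\bar s$. Then
$$\delta c=\tau(c^2+E^2),\qquad\psi(s)\le\tau s\quad(0\le s\le\bar s). \tag{2.8}$$
Choose $\nu\in(0,\theta E/2]$ such that
$$\nu\big((2N+1)c+E\big)\le\tau(E^2-r^2). \tag{2.9}$$
Let $e_1,\dots,e_N\in W^\perp$ be orthonormal and let $e_0\in W$ be a unit vector. These vectors will be selected in Step 3. We write $x_j=\langle x,e_j\rangle$ for $x\in H$.

*Step 1: a chain of variational inequalities.* For $1\le k\le N$, define
$$\Delta_k=\operatorname{conv}\{ce_1,\dots,ce_k\},\qquad T_kx=\sum_{i=1}^k\Big(2\nu i-2\tau\sum_{i<j\le k}x_j\Big)e_i .$$
If $x,x'\in\Delta_k$ and $h=x-x'$, then $\sum_{i=1}^kh_i=0$, and so
$$\langle T_kx-T_kx',h\rangle=-2\tau\sum_{1\le i<j\le k}h_ih_j=\tau\|h\|^2 .$$
Hence, for each $y\in H$, there is a unique $x=S_k(y)\in\Delta_k$ such that
$$\langle y-T_kx,x'-x\rangle\le0\qquad\text{for all }x'\in\Delta_k. \tag{2.10}$$
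The map $S_k$ is $\tau$-cocoercive and involves only $e_1,\dots,e_k$. We claim that
$$|y_j|\le\nu\ \text{ for }k\le j\le N\quad\Longrightarrow\quad S_N(y)=S_k(y). \tag{2.11}$$
Indeed, let $x=S_k(y)$. We have $(T_Nx)_i=(T_kx)_i$ for $1\le i\le k$, and $(T_Nx)_j=2\nu j$ for $j\ge k$. So $\langle y-T_Nx,x'-x\rangle\le0$ at the vertices $x'=ce_1,\dots,ce_k$. For $j>k$,
$$(y-T_Nx)_j\le\nu-2\nu j\le-\nu-2\nu k\le(y-T_Nx)_k .$$
The inequality therefore holds at the remaining vertices of $\Delta_N$, which proves (2.11).

*Step 2: the operator $A$.* Set
$$x^*=re_0,\qquad a^*=-\delta(e_1+\dots+e_N),\qquad Y=\{y\in H:\ |y_0|\le\nu,\ |y_N|\le\nu\}.$$
Let $y\in Y$ and $x=S_N(y)$. Since $x_i\ge0$ and $\sum_{i=1}^Nx_i=c$, we have $\langle T_Nx,x\rangle\ge\tau(\|x\|^2-c^2)$. Taking $x'=ce_N$ in (2.10), with $k=N$, gives
$$\langle y,x\rangle\ge\langle T_Nx,x\rangle+c(y_N-2\nu N)\ge\tau(\|x\|^2-c^2)-(2N+1)c\nu .$$
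By (2.8) and (2.9),
$$\begin{aligned}\langle y-a^*,x-x^*\rangle&=\langle y,x\rangle+\delta c-ry_0\\&\ge\tau(\|x\|^2+E^2)-\nu\big((2N+1)c+E\big)\\&\ge\tau(\|x\|^2+r^2)=\tau\|x-x^*\|^2 .\end{aligned}$$
So the set $G=\{(S_N(y),y):y\in Y\}\cup\{(x^*,a^*)\}$ is $\tau$-strongly monotone. Apply Fact 4 to $\{(x,y-\tau x):(x,y)\in G\}$ and add $\tau I$. This gives a maximal monotone, $\tau$-strongly monotone operator $A$ with
$$G\subset\operatorname{gph}A,\qquad\operatorname{dom}A\subset\operatorname{conv}\{ce_1,\dots,ce_N,re_0\}.$$
Since $c\le E$, the squared diameter of this simplex is at most $\max\{2c^2,c^2+r^2\}\le\bar s$. By (2.8), $A$ has modulus $\psi$. Moreover, $A^{-1}=S_N$ on $Y$.

Put $u^*=-La^*/m$. Then $-L^*u^*=a^*\in Ax^*$. Also $Lx^*\in V$ and $u^*\in V^\perp$, so $u^*\in D(Lx^*)$. Thus $x^*$ solves (1.2), $u^*\in Z$, and $\|u^*\|^2=N\delta^2/m=R^2$.

*Step 3: choice of the vectors.* Simulate the method, answering its $k$-th query $y^k$ by $S_k(y^k)$. The random vectors $y^1,\dots,y^k$ are then defined as soon as $e_1,\dots,e_{k-1}$ are fixed.

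Let $(f_n)$ be an orthonormal sequence in $W^\perp\cap\{e_1,\dots,e_{k-1}\}^\perp$. For every value of the seed, $\max_{l\le k}|\langle y^l,f_n\rangle|\to0$, so this convergence also holds in probability. We can therefore take for $e_k$ a deterministic $f_n$ such that
$$\mathbb P\Big(\max_{l\le k}|\langle y^l,e_k\rangle|>\nu\Big)\le\frac\theta{N+1}.$$
Once $e_1,\dots,e_N$ are chosen, the simulated output $\hat x$ is defined. In the same way, choose a unit vector $e_0\in W$ whose inner products with $y^1,\dots,y^N,\hat x$ are all at most $\nu$ in absolute value, except with probability at most $\theta/(N+1)$.

With probability at least $1-\theta$, none of these $N+1$ exceptional events occurs. In that case each $y^k$ lies in $Y$ and satisfies the premise of (2.11), so that $A^{-1}y^k=S_k(y^k)$. By induction, the run of the method on $A$ coincides with the simulated run. Hence
$$\|\hat x-x^*\|\ge\langle x^*-\hat x,e_0\rangle\ge r-\nu\ge(1-\theta)E .\qquad∎$$

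The stepsize $\bar\gamma$ requires knowledge of $\psi$. At the price of a factor $2$ and of one scalar equation per step, this knowledge can be dispensed with. The equation involves resolvents of $D$, but no further call to $A^{-1}$.

**Proposition 2.5.** *Assume that $Z\ne\emptyset$, $u_0\in\overline{\operatorname{ran}}\,D$ and $\operatorname{dist}(u_0,Z)\le R$. For $k=0,\dots,N-1$, choose $\gamma_k$ in (1.4) so that $\|u_{k+1}-u_k\|=R/\sqrt N$. If at some step no such $\gamma_k$ exists, stop and return $\hat x=v_k$. Otherwise return $\hat x=\sum\gamma_kv_k/\sum\gamma_k$. Then $\|\hat x-x^*\|\le2E_N$ for every modulus $\psi$ of $A$.*

*Proof.* Let $u^*$ be the point of $Z$ nearest to $u_0$. We first find $t\ge\|\hat x-x^*\|$ with $\psi(t^2)\le\delta t$.

If all $N$ steps are made, then $\sum\|d_k\|^2=R^2\ge\Gamma_0$ and $\|L^*d_k\|\le\delta$. Summing (2.1) gives $\sum\gamma_k\psi(s_k)\le\delta\sum\gamma_k\sqrt{s_k}$. Since $t\mapsto\psi(t^2)$ is convex, we may take $t=\sum\gamma_k\sqrt{s_k}/\sum\gamma_k$.

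Suppose instead that the method stops at step $k$. The trial point $u_{k+1}$ is the value at $u_k$ of the resolvent of $D^{-1}-Lv_k$ with parameter $\gamma$. It depends continuously on $\gamma$, and it tends to $u_k$ as $\gamma\to0$ because $u_k\in\overline{\operatorname{dom}}\,D^{-1}$ [2, Chapter 23]. Hence $\|d_k\|<R/\sqrt N$ for every $\gamma>0$. Dividing (2.1) by $2\gamma$ and letting $\gamma\to\infty$, we see that $t=\sqrt{s_k}$ has the required property.

Now (2.6) gives $t^2-2ct\le t^2-2\sigma\psi(t^2)\le E_N^2-c^2$. Thus $t\le c+E_N\le2E_N$. ∎

Finally, the primal sequence $(v_k)$ considered in [14] does not even have the optimal order.

**Proposition 2.6.** *Fix $\tau,R>0$, $N\ge1$ and $\gamma_0,\dots,\gamma_{N-1}\in(0,\tau]$. There are a solvable problem (1.1) in $\ell^2$, with $A$ $\tau$-strongly monotone, and a point $u_0$ with $\operatorname{dist}(u_0,Z)\le R$, such that $\|v_N-x^*\|\ge0.3\,R/(\tau N^{1/4})$.*

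*Proof.* Let $(f_j)_{j\ge0}$ be the canonical basis, and let $U$ be the shift with $Uf_0=0$ and $Uf_j=f_{j-1}$. Take $A^{-1}=(I-U)/(2\tau)$, which is $\tau$-cocoercive, and $B=C=N_{\mathbb Rf_0}$. Then $x^*=0$ and $0\in Z$.

Start from $\xi_0=\eta_0\perp f_0$, and put $\lambda_k=\gamma_k/\tau$. Then $\xi_k=\eta_k\perp f_0$ for all $k$, and the coordinates satisfy
$$\xi_{k+1}(j)=(1-\lambda_k)\xi_k(j)+\lambda_k\xi_k(j+1)\qquad(j\ge1).$$
Hence $\tau\langle v_N,f_0\rangle=\xi_N(1)=\sum_i\pi_i\xi_0(1+i)$, where $\pi$ is the law of a sum of independent Bernoulli variables with parameters $\lambda_0,\dots,\lambda_{N-1}$.

Its variance is at most $N/4$. By Chebyshev's inequality, $\pi$ puts mass at least $3/4$ on a set of at most $3\sqrt N$ integers, so $\|\pi\|_2\ge\sqrt3/(4N^{1/4})$. Choose $\xi_0(1+i)$ proportional to $\pi_i$, with $\|\xi_0\|=R/\sqrt2$. Then $\|v_N\|\ge\sqrt3R/(4\sqrt2\,\tau N^{1/4})$. ∎

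## 3. Convex minimization

Consider
$$\min_{x\in H}\ f(x)+g(Lx), \tag{3.1}$$
where $f$ and $g$ are proper, closed and convex, and $f$ is uniformly convex. A sum of three functions is obtained with $Lx=(x,x)$ and a separable $g$. The operator $\partial f$ is uniformly monotone, so it has a modulus $\psi$ by Fact 1. Iteration (1.4) becomes
$$v_k=\nabla f^*(-L^*u_k),\qquad u_{k+1}=\operatorname{prox}_{\gamma_kg^*}(u_k+\gamma_kLv_k). \tag{3.2}$$

**Theorem 3.1.** *Assume that $0\in\partial f(x^*)+L^*\partial g(Lx^*)$ for some $x^*$, which is then the solution of (3.1). If $\sum\gamma_k^2=\infty$ and (2.3) holds, then $v_k\to x^*$ strongly, and $(u_k)$ converges weakly to a minimizer of $f^*(-L^*\cdot)+g^*$. If instead $\gamma_k\equiv\bar\gamma$ and $\operatorname{dist}(u_0,Z)\le R$, then the mean of $z_0,\dots,z_{N-1}$ is within $E_N$ of $x^*$.*

*Proof.* Apply Theorems 2.2 and 2.3 with $A=\partial f$ and $D=\partial g$. Note that $\sum\gamma_k^2=\infty$ implies $\sum\gamma_k=\infty$. ∎

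As an example, replace the quadratic term of the elastic net by a higher power:
$$\min_{x\in\mathbb R^n}\ \frac\mu q\|x\|_2^q+\mu_1\|x\|_1+\ell(Qx),\qquad q>2,$$
where $\mu,\mu_1>0$, $Q$ is a matrix and $\ell$ is a finite convex loss. Take $f=\frac\mu q\|\cdot\|_2^q$, $Lx=(x,Qx)$ and $m=1+\|Q\|^2$. Then $\psi(s)=2^{2-q}\mu s^{q/2}$ is a modulus of $\partial f$. The map $\nabla f^*$ is not Lipschitz continuous, so the results of [14] do not apply. Theorem 3.1 gives convergence with $\gamma_k=(k+1)^{-1/2}$, and the error bound (2.7) with the stepsize $\bar\gamma$.

## 4. Concluding remarks

The lower bound concerns monotone inclusions, and we do not claim that Theorem 3.1 is optimal among minimization methods. In Theorem 2.4 the operators $B$ and $C$ are subdifferentials, but $A$ need not be one. Comparison with [3, 4] shows what acceleration requires for (1.1) with strongly monotone $A$. The order $1/N$ is available when all three operators are subdifferentials, or when the resolvents of $A$ can be evaluated. With a general $A$ known only through its inverse, the best error is exactly $R/(\tau\sqrt{2N})$.

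The hard operator depends on $N$, so Theorem 2.4 is consistent with $o(N^{-1/2})$ estimates on a fixed problem. We have not determined whether the factor $2$ in Proposition 2.5 is necessary when the modulus is unknown.
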